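\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_N}

\title{On the Contraction of the Parallel Schwarz Method for the
One-Dimensional Laplace Equation on a Uniform Chain:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be the iteration matrix of the parallel Schwarz method for the
one-dimensional Laplace equation with Dirichlet conditions, on $N\ge2$
subdomains of equal length and equal overlap. A theorem of Ciaramella, Hassan
and Stamm states that the infinity norm of $T^n$ is smaller than one at
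$n=\lceil N/2\rceil$, and from then on decreases strictly at every step if $N$
is even and over every two steps if $N$ is odd. We give a short, self-contained
proof of the whole theorem. It replaces the analysis of the shape of the
iterates by a parity argument for their successive differences and one
comparison between neighbouring subdomains. The proof is valid for every
positive overlap smaller than the subdomain length.
\end{abstract}

\section{Introduction and main results}

In one iteration of the parallel Schwarz method (PSM), a subdomain exchanges
data only with its neighbours. This need not prevent weak scalability: on
chains in which every subdomain touches the Dirichlet boundary, iteration
counts independent of the number $N$ of subdomains were observed in \cite{CMS}
and explained in \cite{CG,CCGV}. For the Laplace equation on an interval,
however, only two subdomains touch the boundary, and the others have to wait
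for its influence to reach them. One would like to know how long it takes for
the error to start contracting, and how regularly it contracts afterwards.

Gander and Zhao \cite{GZ} proved, for Schwarz waveform relaxation, a
contraction over cycles of iterations whose length depends on the distance of
the subdomains from the boundary. For the Laplace equation on a uniformly
decomposed interval, Ciaramella, Hassan and Stamm \cite{CHS} gave a finer
answer, which is Theorem~\ref{thm:main} below. The inward induction behind its
part~(a) is carried to higher dimensions in \cite{CHS2}, and a similar
induction is used on manifolds in \cite{Qin}. Part~(a) is also an instance of a
general criterion for powers of substochastic matrices in terms of walks in a
graph; see \cite{Azi}. Most of the work lies in part~(b), for which the only
proof known to us is that of \cite{CHS}. It uses three lemmas on the shape of
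the iterates to locate their maximum at the centre of the interval
\cite[Lemmas 3--5]{CHS}, the proof of the last being omitted for brevity. Two
separate computations at the centre then treat even and odd $N$.

The aim of this note is to prove the theorem without locating the maximum. The
argument has two ingredients:
\begin{itemize}
\item the differences of successive iterates are non-negative and obey the
Schwarz iteration themselves, so each end of the interval forces a strict
decrease at every second step in each subdomain that it has reached;
\item where the right end has not yet been felt, moving one subdomain to the
right cannot decrease the iterate.
\end{itemize}
The first ingredient gives part~(a) and the odd case of part~(b) at once. The
second is needed only for even $N$.

From \cite{CHS} we keep the reduction to the constant initial vector, the
reflection symmetry, and the idea of following the influence of the boundary
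inwards. The monotone decrease of Schwarz iterates started from a supersolution
is classical \cite{Lions,Lui}. Our second ingredient is a weak, partial form of
the spatial monotonicity in \cite{CHS}. We obtain it by comparison with a
translate, in the spirit of the sliding method \cite{BN}. No result from these
works is assumed in the proofs.

We now describe the setting. Let $N\ge2$, let $\ell$ be the subdomain length,
and let $\delta\in(0,\ell)$ be the overlap. The subdomains are
$\Omega_j=(a_j,b_j)$, $1\le j\le N$, with $a_j=(j-1)(\ell-\delta)$ and
$b_j=a_j+\ell$. They cover $\Omega=(0,L)$, where $L=b_N$. Applied to the error
equation $e''=0$ in $\Omega$, $e(0)=e(L)=0$, the PSM reads
\[
(e_j^n)''=0 \ \text{ in }\Omega_j,\qquad
e_j^n(a_j)=e_{j-1}^{n-1}(a_j),\qquad
e_j^n(b_j)=e_{j+1}^{n-1}(b_j),
\]
with the convention $e_0^n=e_{N+1}^n=0$. We split vectors
$\bv\in\mathbb{R}^{2N}$ into blocks $\bv_1,\dots,\bv_N\in\mathbb{R}^2$, and let
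$\be^n$ have the blocks $\be_j^n=(e_j^n(b_{j-1}),e_j^n(a_{j+1}))^\top$, where
$b_0:=0$ and $a_{N+1}:=L$. Since the subdomain solutions are affine, we have
$\be^{n+1}=T\be^n$, where
\begin{equation}\label{eq:T}
(T\bv)_1=\widetilde T_2\bv_2,\qquad
(T\bv)_j=T_1\bv_{j-1}+T_2\bv_{j+1}\quad(1<j<N),\qquad
(T\bv)_N=\widetilde T_1\bv_{N-1},
\end{equation}
and, with $\theta:=\delta/\ell\in(0,1)$,
\[
T_1=\begin{bmatrix}0&1-\theta\\0&\theta\end{bmatrix},\quad
T_2=\begin{bmatrix}\theta&0\\1-\theta&0\end{bmatrix},\quad
\widetilde T_1=\begin{bmatrix}0&1-\theta\\0&0\end{bmatrix},\quad
\widetilde T_2=\begin{bmatrix}0&0\\1-\theta&0\end{bmatrix}.
\]
This is the matrix $T$ of \cite{CHS}. We write $\|\cdot\|$ for the infinity
norm of vectors and matrices, $\rho(T)$ for the spectral radius, and
$\one=(1,\dots,1)^\top\in\mathbb{R}^{2N}$.

\begin{theorem}[{\cite[Theorem 1]{CHS}}]\label{thm:main}
Let $N\ge2$ and $0<\delta<\ell$. Then $\|T^n\|=\|T^n\one\|\le1$ for all
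$n\ge0$, and the following statements hold.
\begin{itemize}
\item[\rm(a)] $\|T^{\lceil N/2\rceil}\|<1$. In particular, $\rho(T)<1$.
\item[\rm(b)] Let $n\ge\lceil N/2\rceil$. If $N$ is even, then
$\|T^{n+1}\|<\|T^n\|$. If $N$ is odd, then $\|T^{n+2}\|<\|T^n\|$.
\end{itemize}
\end{theorem}

Section~\ref{sec:a} establishes the norm identity and part~(a), and
Section~\ref{sec:b} establishes part~(b).

\section{Proof of Theorem \ref{thm:main} (a)}\label{sec:a}

Inequalities between vectors or matrices, strict or not, are meant entry by
entry. We put $m:=\lceil N/2\rceil$ and
\[
\bu^n:=T^n\one\quad(n\ge0),\qquad \bd^n:=\bu^{n-1}-\bu^n\quad(n\ge1).
\]
By linearity and \eqref{eq:T},
\begin{equation}\label{eq:d}
\bd^{n+1}=T\bd^n,\qquad \bd^1=(1,\theta,0,\dots,0,\theta,1)^\top .
\end{equation}
The \emph{interior entries} of a vector in $\mathbb{R}^{2N}$ are all its
entries except the first and the last.

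\begin{lemma}\label{lem:norm}
We have $\one=\bu^0\ge\bu^1\ge\bu^2\ge\dots\ge0$. For all $n\ge0$ we have
$\|T^n\|=\|\bu^n\|\le1$, and this number is the largest interior entry of
$\bu^n$.
\end{lemma}

\begin{proof}
Since $T\ge0$, we have $\bu^n\ge0$ and, by \eqref{eq:d}, $\bd^n\ge0$. The norm
of the non-negative matrix $T^n$ is its largest row sum, that is, the largest
entry of $\bu^n$. This value is attained at an interior entry, because $\bu^0$
is constant and the first and last rows of $T$ vanish.
\end{proof}

\begin{definition}
Block $j$ \emph{drops at step} $n\ge1$ if all interior entries of $\bd^n$ that
belong to block $j$ are positive.
\end{definition}

The next lemma provides every strict inequality that we need.

\begin{lemma}\label{lem:drop}
For $1\le j\le N$ and every integer $k\ge0$, block $j$ drops at the steps
\[
j+2k\qquad\text{and}\qquad (N+1-j)+2k .
\]
\end{lemma}

\begin{proof}
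If block $i$ drops at step $n$, then its neighbours drop at step $n+1$. Indeed,
if $i<N$, the second entry of $\bd_i^n$ is interior and hence positive. By
\eqref{eq:T} and \eqref{eq:d}, it enters each interior entry of
$\bd_{i+1}^{n+1}$ with weight $\theta$ or $1-\theta$, and all other terms are
non-negative. If $i>1$, the same applies to the first entry of $\bd_i^n$ and
the block $\bd_{i-1}^{n+1}$.

By \eqref{eq:d}, blocks $1$ and $N$ drop at step $1$. Now walk from either of
them to block $j$, which takes $j-1$ or $N-j$ moves, and then go $k$ times to a
neighbour and back.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(a)}]
Block $j$ drops at step $\min\{j,N+1-j\}\le m$. By Lemma~\ref{lem:norm}, every
interior entry of $\bu^m$ is therefore smaller than $1$, and
$\rho(T)^m\le\|T^m\|<1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} (b)}\label{sec:b}

For even $N$, the two progressions in Lemma~\ref{lem:drop} have opposite
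parities, so a block that has been reached from both ends drops at every step.
The following comparison takes care of the other blocks.

\begin{lemma}\label{lem:slide}
If $j\ge1$, $n\ge0$ and $j+n<N$, then $\bu_j^n\le\bu_{j+1}^n$.
\end{lemma}

\begin{proof}
Put $\bu_0^n:=0$, so that the inequality is trivially true for $j=0$. We use
induction on $n$, the case $n=0$ being clear. If $j,n\ge1$ and $j+n<N$, then
$1<j+1<N$, and \eqref{eq:T} gives
\[
\bu_j^n\;\le\;T_1\bu_{j-1}^{n-1}+T_2\bu_{j+1}^{n-1}
\;\le\;T_1\bu_j^{n-1}+T_2\bu_{j+2}^{n-1}\;=\;\bu_{j+1}^n .
\]
The first inequality is an equality if $j>1$, and follows from
$\widetilde T_2\le T_2$ if $j=1$. The second uses the induction hypothesis at
$j-1$ and $j+1$, which applies since $(j\pm1)+(n-1)<N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(b)}]
Let $n\ge m$. Since $\min\{j,N+1-j\}\le m$, Lemma~\ref{lem:drop} shows that
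each block $j$ drops at step $n+1$ or at step $n+2$. By Lemma~\ref{lem:norm},
every interior entry of $\bu^{n+2}$ is then smaller than the same entry of
$\bu^n$, and $\|T^{n+2}\|<\|T^n\|$. This holds for all $N$ and settles the odd
case.

Now let $N$ be even. It suffices to prove that $\|T^n\|<\|T^{n-1}\|$ for all
$n\ge m$. Reversing the order of the rows and of the columns leaves $T$
unchanged, so $\bu^n$ reads the same in both directions. Hence $\|T^n\|$ equals
an interior entry of $\bu^n$ in some block $j\le m$. If block $j$ drops at step
$n$, we are done.

Otherwise, by Lemma~\ref{lem:drop}, neither $n-j$ nor $n-(N+1-j)$ is a
non-negative even integer. The first number is non-negative, so it is odd, and
Lemma~\ref{lem:drop} shows that block $j+1$ drops at step $n$. Since $N$ is
even, the second number is then even, so it is at most $-2$. This means that
$j+n<N$. In particular $1<j+1<N$, so both entries of block $j+1$ are interior.
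With Lemma~\ref{lem:slide} we obtain
\[
\bu_j^n\le\bu_{j+1}^n<\bu_{j+1}^{n-1},
\]
and therefore $\|T^n\|=\|\bu_j^n\|<\|\bu_{j+1}^{n-1}\|\le\|T^{n-1}\|$.
\end{proof}

\begin{remark}
The proof never compares the two entries of a block with each other, and so
large overlaps need no separate treatment. By contrast, the ordering
$(\bu_j^n)_1\le(\bu_j^n)_2$ in \cite[Lemma 4]{CHS} implicitly requires
$\delta\le\ell/2$, that is, the absence of triple overlaps. Indeed, for $N\ge6$
we have $\bu_2^2=(1-\theta+\theta^2,\,1-\theta^2)^\top$, whose first entry is
the larger one when $\theta>1/2$. Theorem~\ref{thm:main} itself holds for all
$0<\delta<\ell$, as shown above.
\end{remark}

\end{document}
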